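\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\Var}{\operatorname{Var}}

\title{Non-Parametric Dynamic Adjustment of the Surrogate Index:\\
Minimax Rates for Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate index isolates the long-term effect of a novel treatment only after
the effects of later treatments are removed from the historical data. When those
treatments are continuous, existing methods assume parametric effects, model the
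intermediate states, or converge with an exponent that vanishes as the horizon
grows. We find the exact cost of the adjustment with no parametric effects and no
regularity in the states. Suppose that the outcome is bounded, that the historical
policy is exogenous with a density bounded above and below near the baseline, and
that the law of each state variable is $\beta$-smooth, in total variation, in the
doses that act on it directly. For a fixed horizon, a known policy and a known
bounded surrogate score, the minimax error from $n$ trajectories has order
\[
n^{-\beta/(2\beta+d)}\,(\log n)^{(\nu-1)(\beta+d)/(2\beta+d)} .
\]
Here $d$ is the largest number of doses that act directly on one variable, and
$\nu$ is a matching number of the causal graph. Under sequential surrogacy the
polynomial exponent is therefore that of a single period, even if the intermediate
states are never observed. We also give an estimator that adapts to an unknown
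graph up to logarithms, an orthogonal version with confidence intervals for
estimated policies, and polynomial rates for infinite discounted horizons when
direct effects have bounded duration.
\end{abstract}

\section{Introduction}

A firm that tries out a new incentive learns within weeks how customers first
respond, but it cares about their revenue over years. The surrogate index of
\citet{athey} bridges this gap with historical data, by predicting the long-term
outcome from the early response. \citet{battocchi} pointed out that historical
customers keep receiving other treatments, whose effects the index then credits to
the novel one. Their remedy is a \emph{dynamically adjusted} index, which predicts
the outcome that would occur if every later treatment were set to zero.

The adjusted index is identified without parametric assumptions. Estimating it is
another matter when treatments are continuous, as investments, prices and drug
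doses are. Almost no customer has all later doses close to zero, and kernel
weighting over $m$ doses with smoothness $\beta$ converges at the rate
$n^{-\beta/(2\beta+m)}$. Concerned about slow non-parametric rates,
\citet{battocchi} assume that treatment effects follow a linear structural nested
mean model. This leaves open how hard the problem is without such a model.

We answer this question when each causal mechanism responds smoothly to its own
doses. The dimension that matters is not $m$. It is the largest number $d$ of doses
with a direct arrow into a single variable. In the graph of \citet{battocchi}, each
treatment acts only through the state of its own period, so $d$ does not grow with
the horizon. Sequential surrogacy, which they use for identification, thus also
governs the rate of estimation.

Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds,
including the logarithmic factor, for every pattern of direct effects. It assumes a
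fixed horizon, bounded outcomes, overlap near the baseline, and a known policy and
surrogate score. The optimal estimator is a weighted average of the observed
outcomes. It uses the intermediate states only to evaluate the policy, so the states
that mediate the old treatments need to exist but need not be measured.

Four further results relax parts of this setting. One estimator attains the optimal
exponent without knowing the graph or the smoothness (Theorem~\ref{thm:adapt}). An
orthogonal version allows an estimated policy and score under a product-rate
condition, and gives confidence intervals (Theorem~\ref{thm:ortho}). For an infinite
discounted horizon, polynomial rates are attainable if direct effects have bounded
duration, and are impossible if they are unrestricted (Theorem~\ref{thm:long}).
Under sequential surrogacy, the one-period exponent is also retained for general
convex symmetric dose models, including some in which no customer is ever near the
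baseline (Theorem~\ref{thm:general}). Throughout, we keep the usual surrogacy and
invariance assumptions for the \emph{novel} treatment.

The closest earlier work is \citet{kallus}, who study continuous actions in Markov
decision processes under the same kind of smoothness in total variation. With $H$
periods and second-order kernels, their cumulative-weight estimators have error
$n^{-2/(H+4)}$. Their marginalized estimators reach $n^{-2/5}$, with constants
polynomial in $H$, but need an observed Markov state, bounded state density ratios,
and accurate estimates of these ratios and of the value functions. We show that
cumulative weights alone attain the exponent $2/5$, and we find the exact
logarithmic price of not modeling the state. \citet{singh} estimate time-varying
dose responses under kernel smoothness conditions on both doses and covariates, and
\citet{lewis} obtain root-$n$ rates under linear blip functions. For one period, see
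\citet{kennedy} and \citet{kim}.

Several of our tools are classical. The weights are sparse-grid combinations
\citep{smolyak,bungartz}, selected by a benefit-to-cost rule as in multi-index Monte
Carlo \citep{hajiali}. It is well known that an \emph{assumed} mixed smoothness
yields one-dimensional exponents up to logarithms \citep{lin}, and that graphical
structure lowers the effective dimension in density estimation \citep{vandermeulen}.
Our lower bound hides information in unstructured covariates, following
\citet{robinsritov}. What we add is that causal structure \emph{forces} a form of
mixed smoothness through arbitrary states, together with the exact rate that results
for each graph.

\section{Problem and Methodology}

A short experiment records a novel treatment $T_1$ and surrogates $S_1$. Historical
data record $S_1$, later treatments $T=(T_2,\ldots,T_M)$ drawn from densities
$\pi_2,\ldots,\pi_M$, and a long-term outcome $\bar Y$. Instead of subtracting
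modeled treatment effects from $\bar Y$, we form the adjusted outcome
\begin{equation}\label{eq:adj}
\bar Y^{\mathrm{adj}}:=\frac{w(T)}{\pi_2\cdots\pi_M}\,\bar Y
\end{equation}
and pass it to the usual surrogate analysis. The whole question is the choice of the
signed weight function $w$.

\subsection{An example with two future periods}

Suppose that scalar doses $a$ and $b$ move the state through transition kernels
$P(a)$ and $Q(b)$, each Lipschitz in total variation. With initial law $P_0$ and
outcome function $y$, the mean outcome is $F(a,b)=P_0P(a)Q(b)y$, and we want
$F(0,0)$. Averaging over customers with $a,b\le h$ gives bias $h$ and variance
$1/(nh^2)$, hence error $n^{-1/4}$.

The two doses enter different factors, so
\[
F(a,b)-F(a',b)-F(a,b')+F(a',b')=P_0\,[P(a)-P(a')]\,[Q(b)-Q(b')]\,y ,
\]
which is $O(|a-a'|\,|b-b'|)$. Write $F(0,0)$ as a telescoping sum of such differences
over the dose pairs $(2^{-i},2^{-j})$. The term $(i,j)$ has size $2^{-i-j}$, and a
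share of about $2^{-i-j}$ of the customers is available to estimate it. Keeping the
terms with $i+j\le J$ gives bias $J2^{-J}$ and variance $J2^J/n$, hence error
$n^{-1/3}(\log n)^{2/3}$. The gain comes from customers who were close to the
baseline in only one of the two periods. We never need to know what the state is.

\section{Formal Setting}

\paragraph{Historical data.}
Let $X_0$ collect everything up to the end of period $1$. In each period
$t=2,\ldots,M$, a treatment $T_t\in\R^k$ is assigned and then one or more state
variables are generated. We list the state variables in temporal order as
$X_1,\ldots,X_N$. They take values in arbitrary standard Borel spaces. The vector $T$
consists of $m=k(M-1)$ scalar \emph{doses}.

Each $X_v$ has a set $E_v\subseteq\{1,\ldots,m\}$ of previously assigned doses that
act on it directly. Given everything earlier, its law is
\[
P_v(\,\cdot\mid X_0,\ldots,X_{v-1};\,T_{E_v}).
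\]
We call $(E_v)$ the \emph{graph}. Dependence on earlier states is unrestricted. The
surrogates $S_t$ and outcomes $Y_t$ are functions of the states generated by the end
of period $t$, and the recorded history is $H_t=(S_0,T_1,S_1,Y_1,\ldots,T_t,S_t,Y_t)$.
We observe $n$ independent copies of $H_M$. The long-term outcome
$\bar Y=\sum_tY_t$ satisfies $|\bar Y|\le1$.

\paragraph{Notation.}
We write $\E_o$ and $\E_e$ for expectations in the historical and experimental
populations, and $\E_{o,n}$ and $\E_{e,n}$ for sample averages. The symbol $\E^a$
refers to the historical population with $T$ set to $a$. For a vector $j$ of
nonnegative integers, $|j|$ is the sum of its entries, and inequalities are
entrywise. Fix $\beta,L>0$ and $\eta\in(0,1/2]$, and put $\ell=\lceil\beta\rceil-1$.
Unless stated otherwise, the constants $c,C>0$ depend only on $\beta,L,\eta,M,k$, the
graph, and the function $K$ of Section~\ref{sec:known}.

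\begin{assumption}[Exogeneity and Overlap]\label{ass:policy}
Given all earlier variables, recorded or not, the law of $T_t$ depends only on
$H_{t-1}$. On $[0,1]^k$ it has a density $\pi_t(\cdot\mid H_{t-1})\in[\eta,1/\eta]$.
\end{assumption}

\begin{assumption}[Smooth Mechanisms]\label{ass:smooth}
For every $v$, every value $x_{<v}$ of the earlier states, and every measurable $f$
with $|f|\le1$, the function $a\mapsto\int f(x)P_v(dx\mid x_{<v};a)$ on $[0,1]^{E_v}$
has partial derivatives of orders $1,\ldots,\ell$ bounded by $L$. Its derivatives of
order $\ell$ are H\"older with exponent $\beta-\ell$ and constant $L$ in the maximum
norm.
\end{assumption}

No regularity in $x_{<v}$ is required. The assumption does require noise: a state
cannot store an exact copy of a dose. For this reason direct effects cannot be
defined away by enlarging the state. Section~\ref{sec:example} gives an example.

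\paragraph{The experiment.}
We also observe $n_e$ independent copies of $(S_0,T_1,S_1)$, where
$T_1\in\{t_0,t_1\}$ is the novel treatment. The target $\tau$ is the average effect of
$t_1$ against $t_0$ on $\bar Y$ in this population, with all later treatments set to
zero. Define the adjusted index and the experimental contrast by
\[
g(S_1):=\E^0[\bar Y\mid S_1],\qquad
\Gamma:=\frac{1\{T_1=t_1\}}{\Pr_e(t_1\mid S_0)}-\frac{1\{T_1=t_0\}}{\Pr_e(t_0\mid S_0)} .
\]

\begin{assumption}[Transfer to the Novel Treatment]\label{ass:novel}
Given $S_0$, the treatment $T_1$ is randomized with known probabilities of at least
$\eta$. With later treatments set to zero, the experimental outcome has conditional
mean $g(S_1)$ given $(S_0,T_1,S_1)$. There is a \emph{surrogate score} $q$, with
$|q|\le1/\eta$, such that $\E_e[\Gamma f(S_1)]=\E_o[q(S_1)f(S_1)]$ for all bounded $f$.
\end{assumption}

The second sentence combines the first-period surrogacy and dynamic invariance
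conditions of \citet{battocchi}. The assumption gives
\begin{equation}\label{eq:target}
\tau=\E_e[\Gamma g(S_1)]=F(0),\qquad F(a):=\E^a[q(S_1)\bar Y].
\end{equation}

\begin{definition}[Direct Dimension and Matching Number]
Let $d:=\max_v|E_v|$, which we assume to be positive. Let $\nu$ be the largest number
of pairwise disjoint sets among the $E_v$ of size $d$.
\end{definition}

With one state variable per period, the main cases are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
A treatment acts directly on & $d$ & $\nu$\\
\midrule
the state of its own period (sequential surrogacy) & $k$ & $M-1$\\
the states of $p\le M-1$ consecutive periods, starting with its own & $kp$ & $\lfloor (M-1)/p\rfloor$\\
all subsequent states (no restriction) & $k(M-1)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Dynamic Adjustment with a Known Policy: Minimax Rates}\label{sec:known}

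Let $\risk:=\inf_{\hat\tau}\sup(\E(\hat\tau-\tau)^2)^{1/2}$. The supremum is over all
processes with the given graph that satisfy
Assumptions~\ref{ass:policy}--\ref{ass:novel}. The estimator may use both samples and
is told $\pi_2,\ldots,\pi_M$ and $q$.

\paragraph{The weights.}
Suppose that each dose belongs to at most $p$ of the sets $E_v$. Fix an integer
$r\ge p\ell$ and a bounded function $K$, supported on $(1/2,1]$, such that
$\int Kf=f(0)$ for all polynomials $f$ of degree at most $r$. The Riesz representer of
$f\mapsto f(0)$ among these polynomials in $L^2(1/2,1)$ is one choice. Put
\[
K_j(x)=2^jK(2^jx),\qquad \delta_0=K_0,\qquad \delta_j=K_j-K_{j-1}\quad(j\ge1).
\]
For $j\in\N^m$ let $\delta_j(a)=\prod_i\delta_{j_i}(a_i)$. For a finite set
$\Lambda\subset\N^m$, use $w_\Lambda=\sum_{j\in\Lambda}\delta_j$ in \eqref{eq:adj} and
define
\[
\hat\tau_\Lambda:=\E_{o,n}\big[q(S_1)\,\bar Y^{\mathrm{adj}}\big].
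\]
Units with a dose outside $[0,1]$ receive weight zero.

It remains to choose $\Lambda$. Think of $u\in\N^N$ as resolving mechanism $v$ at
scale $2^{-u_v}$. Dose $i$ is then resolved at level
$\bar\jmath_i(u):=\max\{u_v:i\in E_v\}$, where an empty maximum is zero. Call $(u,j)$
\emph{admissible} if $j\le\bar\jmath(u)$, and for an integer $J\geq1$ set
\[
\Lambda_J:=\big\{j:\ |j|+\beta|u|\le(\beta+d)J\text{ for some admissible pair }(u,j)\big\}.
\]
Under sequential surrogacy with scalar treatments, $\Lambda_J=\{j:|j|\le J\}$.

\begin{theorem}[Minimax Rate of Dynamic Adjustment]\label{thm:main}
For every fixed graph and all sufficiently large $n$,
\[
c\,r_n\le\risk\le C\,r_n,\qquad
r_n:=n^{-\frac{\beta}{2\beta+d}}(\log n)^{\frac{(\nu-1)(\beta+d)}{2\beta+d}} .
\]
The upper bound is attained by $\hat\tau_{\Lambda_J}$ with
$2^{(2\beta+d)J}\asymp n(\log n)^{\nu-1}$. The lower bound holds even if $S_1$ is
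binary, the law of the experimental data is known, the doses are independent and
uniform, and all states are finite-valued and recorded, with alphabets that may depend
on $n$.
\end{theorem}

In the processes used for the lower bound, the law of the states under any dose path
is within a factor $2^\nu$ of their observed law. Observing the state and assuming
overlap for it therefore does not remove the logarithm.

\paragraph{Unknown graph and smoothness.}
An analyst will rarely know how long the direct effects of old treatments last. For
$B=0,\ldots,\lfloor\log_2(n/\log n)\rfloor$, let $\tilde\tau_B$ be the estimator with
$\Lambda=\{j:|j|\le B\}$, and put $h_B=(\log n)^m(2^B/n)^{1/2}$. Following
\citet{lepski}, let $\hat B$ be the smallest $B$ such that
$|\tilde\tau_B-\tilde\tau_{B'}|\le4h_{B'}$ for all $B'\ge B$ in this range.

\begin{theorem}[Adaptation]\label{thm:adapt}
For every graph and every $(\beta,L)$ with $p\ell\le r$, under
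Assumptions~\ref{ass:policy}--\ref{ass:novel} and for all sufficiently large $n$, with
probability at least $1-1/n$,
\[
|\tilde\tau_{\hat B}-\tau|\le C\,n^{-\beta/(2\beta+d)}(\log n)^m .
\]
\end{theorem}

This estimator depends on neither the graph nor $(\beta,L)$. It remains consistent if
sequential surrogacy fails for the old treatments. It attains the one-period exponent
if surrogacy holds through any states that satisfy Assumption~\ref{ass:smooth},
recorded or not.

\section{Dynamic Adjustment with an Estimated Policy: Orthogonality and Inference}
\label{sec:ortho}

We now allow $\pi_t$ and $q$ to be unknown, and combine our weights with the
sequential augmentation of \citet{bang}. Define the nested regressions
\[
\mu_0(S_1,a)=\E^a[\bar Y\mid S_1],\qquad \mu_t(H_t,a)=\E^a[\bar Y\mid H_t]\quad(1\le t\le M),
\]
so that $\mu_M=\bar Y$. Let $\hat q,\hat\pi_t,\hat\mu_t$ be fitted on an independent
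sample, with $|\hat q|\le1/\eta$, $\hat\pi_t\in[\eta,1/\eta]$, $|\hat\mu_t|\le1$ and
$\hat\mu_M=\bar Y$. Write $w=w_{\Lambda_J}$ and
$a^{(t)}=(T_2,\ldots,T_t,a_{t+1},\ldots,a_M)$. The scores are
\begin{align*}
\psi_e&=\Gamma\int w(a)\,\hat\mu_0(S_1,a)\,da,\\
\psi_o&=\sum_{t=1}^M\frac{\hat q(S_1)}{\hat\pi_2\cdots\hat\pi_t}
\int w(a^{(t)})\,(\hat\mu_t-\hat\mu_{t-1})(a^{(t)})\,da_{t+1}\cdots da_M ,
\end{align*}
where history arguments are suppressed and an empty product equals one. The estimator
is $\hat\tau=\E_{e,n}\psi_e+\E_{o,n}\psi_o$.

We measure nuisance errors in the norm $\|f\|_w^2=\int\E^a[f^2]\,|w(a)|\,da/\|w\|_1$.
It is at most $\sup_a\E^a[f^2]$. Put
\[
\Delta:=\|\hat q-q\|_w\|\hat\mu_0-\mu_0\|_w
+\sum_{t=2}^M\|\hat\pi_t-\pi_t\|_w\|\hat\mu_{t-1}-\mu_{t-1}\|_w,\qquad
s_n:=\Big(\frac{J^{\nu-1}2^{dJ}}n\Big)^{1/2}.
\]

\begin{theorem}[Orthogonal Estimation and Inference]\label{thm:ortho}
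Under Assumptions~\ref{ass:policy}--\ref{ass:novel}, conditionally on the fitted
functions,
\[
\big(\E(\hat\tau-\tau)^2\big)^{1/2}\le C\,(s_n+b_n),\qquad
b_n:=J^{\nu-1}2^{-\beta J}+J^m\big(\Delta+n_e^{-1/2}\big).
\]
Suppose in addition that $b_n=o_p(s_n)$, that $2^{dJ}=o(n)$, and that
$\Var_o(\bar Y\mid H_{M-1},T_M)$ and $\E_o\hat q(S_1)^2$ are bounded away from zero. If
$\hat V$ is the sample variance of $\psi_o$, then
\[
\sqrt{n/\hat V}\,(\hat\tau-\tau)\to_dN(0,1).
\]
\end{theorem}

When $n_e\ge cn$, the rate $r_n$ is thus retained if $\Delta=O_p(r_n/(\log n)^m)$. For
scalar treatments under sequential surrogacy with $\beta=2$, it suffices that each
nuisance converge polynomially faster than $n^{-1/5}$, for every fixed horizon. If the
policy and the score are estimated at rate $n^{-1/2}$, the regressions
$\hat\mu_0,\ldots,\hat\mu_{M-1}$ may be set to zero.

\section{Long Horizons and General Dose Models}\label{sec:ext}

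We return to known $\pi_t$ and $q$, with one state variable per period.

\begin{theorem}[Long Horizons]\label{thm:long}
Suppose that each treatment acts directly on the states of $p$ consecutive periods,
starting with its own. The constants below do not depend on $M$ or on $n\ge2$, and
they depend on $\gamma$ only where indicated.
\begin{enumerate}
\item[(a)] For each $0<\alpha<\beta/(2\beta+kp)$ there is a $C$ such that
$\risk\le C^Mn^{-\alpha}$. Conversely, $\risk\ge c$ whenever $M\ge C\log n$.
\item[(b)] If $M=\infty$ and $|Y_t|\le(1-\gamma)\gamma^{t-1}$ with $\gamma\in[1/2,1)$, then
\[
c_\gamma\,n^{-C(1-\gamma)}\le\risk\le C\,n^{-c(1-\gamma)} .
\]
\item[(c)] If in (b) each treatment may instead act directly on all subsequent states,
then $\risk\ge\exp(-C_\gamma\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

By (a), the rate $n^{-\beta/(2\beta+kp)+o(1)}$ persists for $M=o(\log n)$, and a sample
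size exponential in $M$ is necessary in this model. By (b) and (c), surrogacy makes the
difference between polynomial and slower-than-polynomial rates for lifetime effects.

Under sequential surrogacy, neither H\"older smoothness nor overlap near the baseline
is essential. Let treatments lie in a standard Borel space with a baseline point $0$
and a probability measure $\lambda$. Let $\mcF$ be a convex set of measurable functions
bounded by one, with $\mcF=-\mcF$ and $1\in\mcF$. The difficulty of a single period is
described by the modulus of \citet{donoho},
\[
\omega(\epsilon):=\sup\{f(0):f\in\mcF,\ \|f\|_{L^2(\lambda)}\le\epsilon\}.
\]

\begin{theorem}[One Period Determines the Exponent]\label{thm:general}
Fix $M$ and assume sequential surrogacy. In Assumption~\ref{ass:policy}, replace the
density condition by the requirement that the conditional law of $T_t$ be at least
$\eta\lambda$. In Assumption~\ref{ass:smooth}, replace the H\"older class by $\mcF$.
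Then $\risk\ge c\,\omega(n^{-1/2})$. If $\omega(\epsilon)=O(\epsilon^\rho)$, then
\[
\risk=O\big(n^{-\rho/2}(\log n)^{M-2}\big)\ \text{ for }0<\rho<1,\qquad
\risk=O(n^{-1/2})\ \text{ for }\rho=1 .
\]
\end{theorem}

\section{A High-Dimensional Non-Linear Example}\label{sec:example}

Index the states by period and let
\[
X_t=\Phi_t(X_{<t},T_t)+\varepsilon_t,\qquad\varepsilon_t\sim N(0,I),
\]
in any dimension, with $\bar Y$ any bounded function of the states. For $|f|\le1$, the
directional derivatives of order $s$ of $x\mapsto\E f(x+\varepsilon_t)$ are bounded by
$\sqrt{s!}$, the $L^2$ norm of the Hermite polynomial. By the chain rule,
Assumption~\ref{ass:smooth} holds if $a\mapsto\Phi_t(x_{<t},a)$ has uniformly bounded
and H\"older derivatives of the required orders in the Euclidean norm. The constant
$L$ does not depend on the dimension. The drift may be discontinuous in the state, and
effects may be arbitrarily heterogeneous, so a linear blip model generally fails. Our
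results apply with $d=k$.

Suppose further that $k=1$ and that $\Phi_t$ is affine in the dose, with a
state-dependent slope of norm at most $A$. The Gaussian likelihood ratio then extends
each function in Assumption~\ref{ass:smooth} holomorphically to the disc $|a|<2$, with
bound $e^{2A^2}$. For this class and $\lambda$ uniform on $[1/2,1]$, the two-constants
theorem gives $\omega(\epsilon)=O(\epsilon^\rho)$ for some $\rho>0$.
Theorem~\ref{thm:general} then yields a polynomial rate whose exponent does not depend
on $M$, although no historical dose is below $1/2$.

\begin{thebibliography}{99}
\small
\bibitem[Athey et~al.(2020)]{athey}
S.~Athey, R.~Chetty, G.~Imbens and H.~Kang. Estimating treatment effects using multiple
surrogates: The role of the surrogate score and the surrogate index. arXiv:1603.09326, 2020.
\bibitem[Bang and Robins(2005)]{bang}
H.~Bang and J.~Robins. Doubly robust estimation in missing data and causal inference
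models. \emph{Biometrics}, 61, 2005.
\bibitem[Battocchi et~al.(2021)]{battocchi}
K.~Battocchi, E.~Dillon, M.~Hei, G.~Lewis, M.~Oprescu and V.~Syrgkanis. Estimating the
long-term effects of novel treatments. arXiv:2103.08390, 2021.
\bibitem[Bungartz and Griebel(2004)]{bungartz}
H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numerica}, 13, 2004.
\bibitem[Donoho(1994)]{donoho}
D.~Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem[Haji-Ali et~al.(2016)]{hajiali}
A.-L.~Haji-Ali, F.~Nobile and R.~Tempone. Multi-index Monte Carlo: When sparsity meets
sampling. \emph{Numerische Mathematik}, 132, 2016.
\bibitem[Kallus and Uehara(2020)]{kallus}
N.~Kallus and M.~Uehara. Doubly robust off-policy value and gradient estimation for
deterministic policies. arXiv:2006.03900, 2020.
\bibitem[Kennedy et~al.(2017)]{kennedy}
E.~Kennedy, Z.~Ma, M.~McHugh and D.~Small. Non-parametric methods for doubly robust
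estimation of continuous treatment effects. \emph{JRSS B}, 79, 2017.
\bibitem[Kim and Wang(2026)]{kim}
S.-J.~Kim and K.~Wang. Estimating continuous treatment effects with two-stage kernel
ridge regression. arXiv:2604.13410, 2026.
\bibitem[Lepski(1990)]{lepski}
O.~Lepski. On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and Its Applications}, 35, 1990.
\bibitem[Lewis and Syrgkanis(2020)]{lewis}
G.~Lewis and V.~Syrgkanis. Double/debiased machine learning for dynamic treatment
effects via $g$-estimation. arXiv:2002.07285, 2020.
\bibitem[Lin(2000)]{lin}
Y.~Lin. Tensor product space ANOVA models. \emph{Annals of Statistics}, 28, 2000.
\bibitem[Robins and Ritov(1997)]{robinsritov}
J.~Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic
theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
\bibitem[Singh et~al.(2021)]{singh}
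R.~Singh, L.~Xu and A.~Gretton. Sequential kernel embedding for mediated and
time-varying dose response curves. arXiv:2111.03950, 2021.
\bibitem[Smolyak(1963)]{smolyak}
S.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes
of functions. \emph{Doklady Akademii Nauk SSSR}, 148, 1963.
\bibitem[Vandermeulen et~al.(2024)]{vandermeulen}
R.~Vandermeulen, W.~M.~Tai and B.~Aragam. Breaking the curse of dimensionality in
structured density estimation. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Theorems in Section~\ref{sec:known}}

We use two standard facts. First, by Assumption~\ref{ass:policy}, the joint law
factorizes into the mechanisms and the policy. Hence, for any bounded $f(H_t)$ that
vanishes unless all doses of periods $2,\ldots,t$ lie in $[0,1]$,
\begin{equation}\label{eq:ipw}
\E_o\Big[\frac{f(H_t)}{\pi_2\cdots\pi_t}\Big]=\int\E^a[f(H_t)]\,da_2\cdots da_t .
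\end{equation}
Second, consider two mixtures of processes with a common policy and score, and with a
constant target within each mixture. If the two targets differ by $D$ and the two laws
of the data are within total variation distance $3/4$, then $\risk\ge D/8$. This is
Le Cam's bound.

\subsection{Bias and variance of the weights}

\begin{lemma}\label{lem:bv}
There is a constant $C_0$, depending only on $\beta,L,\eta,d$ and $K$, such that for
every finite nonempty $\Lambda$,
\begin{gather}
\|w_\Lambda\|_1\le C_0^m|\Lambda|,\qquad
\|w_\Lambda\|_\infty\le C_0^m\max_{j\in\Lambda}2^{|j|},\qquad
\|w_\Lambda\|_2^2+n\Var(\hat\tau_\Lambda)\le C_0^m\sum_{j\in\Lambda}2^{|j|},\label{eq:var}\\
|\E\hat\tau_\Lambda-\tau|=\Big|\int w_\Lambda F-F(0)\Big|
\le C_0^{m+N}\sum_{(u,j)\text{ admissible},\ j\notin\Lambda}2^{-\beta|u|}.\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\beta,L,\eta,d$ and $K$. In one dimension,
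$|\delta_j|\le C2^j$ and $\delta_j$ vanishes outside $(2^{-j-1},2^{-j+1}]$. So at most
$2^m$ of the products $\delta_j$ are nonzero at any point, which gives the three norm
bounds. By \eqref{eq:ipw}, $\E\hat\tau_\Lambda=\int w_\Lambda F$ and
$n\Var(\hat\tau_\Lambda)\le\eta^{-M-1}\|w_\Lambda\|_2^2$. This proves \eqref{eq:var}.

\emph{Decomposing one mechanism.} For $s\ge0$, let $I_s$ act on a function on $[0,1]$
as follows. On $[0,2^{-s}]$ it replaces the function by its interpolating polynomial of
degree at most $\ell$ at the nodes $2^{-s}i/(\ell+1)$, $0\le i\le\ell$. Elsewhere it
changes nothing. Let $P_v^{[s]}$ be the result of applying $I_s$ to $P_v$ in each dose
of $E_v$. At every dose vector this is a finite linear combination of probability
kernels.

At a given $a$, the operation is tensor interpolation, on a cube of side $2^{-s}$, in
those coordinates with $a_i\le2^{-s}$. It has bounded norm and reproduces polynomials
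of degree at most $\ell$ in those coordinates. Apply Taylor's theorem to each function
in Assumption~\ref{ass:smooth} and take the supremum over $|f|\le1$. This gives
$\|P_v^{[s]}-P_v\|\le C2^{-\beta s}$ in total variation norm, uniformly in $x_{<v}$ and
$a$.

Put $D_{v,0}=P_v^{[0]}$ and $D_{v,s}=P_v^{[s]}-P_v^{[s-1]}$. Then
\[
P_v=\sum_{s\ge0}D_{v,s},\qquad\|D_{v,s}\|\le C2^{-\beta s}.
\]
For any fixed values of the other doses, $D_{v,s}$ is a polynomial of degree at most
$\ell$ in $a_i$ on $[0,2^{-s}]$.

\emph{Multiplying the mechanisms.} Let $P_0$ be the law of $X_0$. For $u\in\N^N$ define
\[
F_u(a)=\int q\,\bar Y\;P_0(dx_0)\prod_{v=1}^ND_{v,u_v}(dx_v\mid x_{<v};a_{E_v}).
\]
Integrating from $x_N$ backwards gives $|F_u|\le\eta^{-1}C^N2^{-\beta|u|}$. Thus
$F=\sum_uF_u$ uniformly. At most $p$ factors involve $a_i$, so $F_u$ is a polynomial of
degree at most $p\ell\le r$ in $a_i$ on $[0,2^{-\bar\jmath_i(u)}]$.

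If $j_i>\bar\jmath_i(u)$, then $\delta_{j_i}$ is supported in this interval and
annihilates such polynomials. Hence $\int\delta_jF_u=0$ unless $(u,j)$ is admissible.
Moreover $\sum_{j\le\bar\jmath(u)}\delta_j(a)=\prod_iK_{\bar\jmath_i(u)}(a_i)$.
Integrating one coordinate at a time gives
$\sum_{j\le\bar\jmath(u)}\int\delta_jF_u=F_u(0)$. Therefore
\[
F(0)-\int w_\Lambda F=\sum_{(u,j)\text{ admissible},\ j\notin\Lambda}\int\delta_jF_u ,
\]
and \eqref{eq:bias} follows from $\|\delta_j\|_1\le C^m$.
\end{proof}

The matching number enters through the following count.

\begin{lemma}\label{lem:count}
Every admissible pair satisfies $z:=d|u|-|j|\ge0$. The number of admissible pairs with
given values of $s=|u|$ and $z$ is at most $2^N(1+z)^{N+m}(1+s)^{\nu-1}$.
\end{lemma}

\begin{proof}
We have
\[
z=\sum_v(d-|E_v|)\,u_v+\sum_i\Big(\sum_{v:\,i\in E_v}u_v-\bar\jmath_i(u)\Big)
+\sum_i\big(\bar\jmath_i(u)-j_i\big),
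\]
and every summand is nonnegative. Call $v$ \emph{large} if $u_v>z$. By the first sum, a
large $v$ has $|E_v|=d$. If two large indices $v,v'$ shared a dose, the second sum would
be at least $\min(u_v,u_{v'})>z$. So the sets $E_v$ of large indices are disjoint, and
there are at most $\nu$ of them.

There are at most $2^N$ choices for the set of large indices, and at most $(1+z)^N$
choices for the other entries of $u$. The sum of the large entries is then fixed, which
leaves at most $(1+s)^{\nu-1}$ choices for them. By the third sum, there are at most
$(1+z)^m$ choices of $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

For an admissible pair, $|j|+\beta|u|=(\beta+d)s-z$. Put $J_z=J+z/(\beta+d)$. Every
$j\in\Lambda_J$ belongs to some admissible pair with $s\le J_z$. Every admissible pair
with $j\notin\Lambda_J$ has $s>J_z$. We apply Lemma~\ref{lem:count} and sum the
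geometric series in $s$:
\begin{align}
\sum_{j\in\Lambda_J}2^{|j|}
&\le C\sum_{z\ge0}(1+z)^{N+m}(1+J_z)^{\nu-1}2^{dJ_z-z}\le CJ^{\nu-1}2^{dJ},\label{eq:V}\\
\Big|\int w_{\Lambda_J}F-F(0)\Big|
&\le C\sum_{z\ge0}(1+z)^{N+m}(1+J_z)^{\nu-1}2^{-\beta J_z}\le CJ^{\nu-1}2^{-\beta J}.\label{eq:B}
\end{align}
Both sums over $z$ converge because their terms contain the factor
$2^{-\beta z/(\beta+d)}$. The mean squared error is thus at most
$C(J^{2\nu-2}2^{-2\beta J}+J^{\nu-1}2^{dJ}/n)$. For the stated $J$, both terms have
order $r_n^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{app:lower}

\paragraph{Nested bumps.}
Fix a smooth function $\phi$ on $[0,\infty)^d$ that equals one on $[0,1/2]^d$, vanishes
outside $[0,0.9]^d$, and has integral zero. For $s\ge1$ put $\phi_s(a)=\phi(2^sa)$, and
put $\phi_0=0$. These functions are orthogonal in $L^2([0,1]^d)$, because $\phi_s=1$ on
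the support of $\phi_{s'}$ when $s'>s\ge1$.

We claim that all finite sums $G=\sum_sc_s2^{-\beta s}\phi_s$ with $|c_s|\le1$ satisfy
the derivative and H\"older bounds of Assumption~\ref{ass:smooth}, with a common
constant. The derivatives of $\phi_s$ are supported in the disjoint shells
$2^{-s-1}\le\|a\|_\infty<2^{-s}$. So every derivative of $G$ of order
$i\in\{1,\ldots,\ell+1\}$ is at most $C\|a\|_\infty^{\beta-i}$ in absolute value.

Let $G'$ be a derivative of order $\ell$. Integration along a ray gives
$|G'(a)-G'(0)|\le C\|a\|_\infty^{\beta-\ell}$. Now let $h=\|a-a'\|_\infty$. If
$\|a\|_\infty\le2h$, comparison with the origin gives
$|G'(a)-G'(a')|\le Ch^{\beta-\ell}$. Otherwise the segment from $a$ to $a'$ has norm at
least $h$ throughout. Since $\beta-\ell-1\le0$, the difference is then at most
$Ch\cdot h^{\beta-\ell-1}$. This proves the claim.

\paragraph{The processes.}
Let $S_1$ be uniform on $\{-1,1\}$ in the historical population. In the experiment,
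randomize evenly and let $S_1=1$ under $t_1$ and $S_1=-1$ under $t_0$. Then $q(s)=2s$.
Both populations share all later mechanisms, and the historical doses are independent
and uniform on $[0,1]$.

Fix an integer $J\ge2\nu$. For $1\le s\le J$ put $p_s=2^{-\lceil\beta s\rceil-c_0}$,
where the integer $c_0\geq0$ depends only on $\beta$ and makes $\sum_{s\geq1}p_s\le1/2$.
Put $p_0=1-\sum_{s=1}^Jp_s$. Let $R$ be a large power of two. Choose $v_1,\ldots,v_\nu$
whose sets $E_{v_b}$ are disjoint and of size $d$. For each $b$, choose a map
\[
\xi_b:\{1,\ldots,R\}\to\{0,\ldots,J\}\times\{-1,1\}
\]
under which each \emph{class} $(s,\sigma)$ has exactly $Rp_s/2$ preimages.

Mechanism $v_b$ emits a label $W_b$, independently of the earlier states, with
\[
\Pr(W_b=x\mid a)=\frac{1+\kappa\sigma\phi_s(a_{E_{v_b}})}R,\qquad(s,\sigma)=\xi_b(x).
\]
Here $\kappa>0$ is a small constant with $\kappa\|\phi\|_\infty\le1/2$. For $|f|\le1$,
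the mean of $f(W_b)$ is a constant plus $\kappa\sum_sc_sp_s\phi_s$ with $|c_s|\le1$. By
the claim, Assumption~\ref{ass:smooth} holds for a small enough $\kappa$ that does not
depend on $J$ or $R$.

Write $(U_b,\sigma_b)=\xi_b(W_b)$ and $\mathcal U=\{u\in\{1,\ldots,J\}^\nu:|u|=J\}$.
After emitting its own label, if it has one, the last mechanism draws
$\bar Y=Y_M\in\{-1,1\}$ with conditional mean
\[
\theta\,S_1\,1\{(U_1,\ldots,U_\nu)\in\mathcal U\}\,\sigma_1\cdots\sigma_\nu,
\qquad\theta\in\{0,1\}.
\]
This draw does not involve the doses, so smoothness is preserved. All other state
variables are constant, and everything is recorded. One may let each state repeat its
predecessors to make the process Markov. The labels are independent and uniform under
the historical policy, which justifies the remark after Theorem~\ref{thm:main}.

For $\theta=0$ we have $\tau=0$. For $\theta=1$, whatever the maps $\xi_b$,
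\[
F(a)=F^{(J)}(a):=2\kappa^\nu\sum_{u\in\mathcal U}\prod_{b=1}^\nu p_{u_b}\phi_{u_b}(a_{E_{v_b}}).
\]
The $\binom{J-1}{\nu-1}$ summands are orthogonal, so
\begin{equation}\label{eq:hard}
F^{(J)}(0)\asymp J^{\nu-1}2^{-\beta J},\qquad
\|F^{(J)}\|_2^2\asymp J^{\nu-1}2^{-(2\beta+d)J}.
\end{equation}

\paragraph{The labels carry almost no information.}
Draw the maps $\xi_b$ independently and uniformly among those allowed. The joint law of
$S_1$, the doses, the classes and $\bar Y$ does not depend on these maps. Condition on
these variables for all $n$ units. Given the maps, each label is uniform within its
class. So the probability that two units share a label in some block $b$ is at most
$\zeta:=\nu n^2/(R\min_sp_s)$.

After averaging over the maps, the conditional law of the labels is invariant under
permutations of $\{1,\ldots,R\}$, separately in each block. Given that no label is
shared, the labels are therefore uniform over all arrays without repetitions. Hence,
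for each $\theta$, the law of the data is within total variation distance $\zeta$ of a
law in which the labels have this fixed distribution and are independent of the
variables $(S_1,T,\bar Y)$ of all units. Take $R$ so large that $\zeta\le1/8$.

\paragraph{Conclusion.}
Given $(S_1,T)$, the outcome is a random sign with mean $\theta S_1F^{(J)}(T)/2$. The
Kullback--Leibler divergence of $n$ copies of $(S_1,T,\bar Y)$ under $\theta=1$ from
their law under $\theta=0$ is thus at most $n\|F^{(J)}\|_2^2/4$. By \eqref{eq:hard}, we
can choose $2^{(2\beta+d)J}\asymp n(\log n)^{\nu-1}$ so that this is at most $1/2$. By
Pinsker's inequality, the two mixtures are within total variation distance
$1/2+2\zeta\le3/4$. Le Cam's bound gives $\risk\ge F^{(J)}(0)/8\ge c\,r_n$.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

By \eqref{eq:var}, the summands of $\tilde\tau_B$ are bounded by $C2^B$ and have
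variance at most $C2^B(1+B)^{m-1}$. Recall that $2^B\log n\le n$. Bernstein's
inequality and a union bound show that, with probability at least $1-1/n$,
\[
|\tilde\tau_B-\E\tilde\tau_B|\le C(\log n)^{m/2}(2^B/n)^{1/2}\le h_B
\]
for all $B$ in the range, once $n$ is large.

An admissible pair with $|j|>B$ has $s>(B+z)/d$. Summing as in \eqref{eq:B} bounds the
bias of $\tilde\tau_B$ by $C(\log n)^m2^{-\beta B/d}$. Let $B^*$ be the smallest $B$ for
which this bound is at most $h_B$. Then $2^{B^*}\asymp n^{d/(2\beta+d)}$, so $B^*$ lies
in the range for large $n$.

On the event above, $|\tilde\tau_B-\tau|\le2h_B$ for all $B\ge B^*$. Therefore
$\hat B\le B^*$, and $|\tilde\tau_{\hat B}-\tau|\le4h_{B^*}+2h_{B^*}$. This is the
stated bound.\qed

\section{Proof of Theorem~\ref{thm:ortho}}

We condition on the fitted functions. For $j\in\Lambda_J$, the inequality
$|u|\ge|j|/d$ gives $|j|\le dJ$. Thus \eqref{eq:var} and \eqref{eq:V} yield
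\[
\|w\|_1\le CJ^m,\qquad\|w\|_\infty\le C2^{dJ},\qquad\|w\|_2^2\le Cns_n^2 .
\]

\paragraph{Bias.}
Put $Q_0=q$ and $Q_t=\hat q\prod_{i=2}^t(\pi_i/\hat\pi_i)$ for $t\ge1$. By
\eqref{eq:ipw} and Assumption~\ref{ass:novel},
\[
\E\hat\tau=\int w(a)\,\E^a\Big[Q_0\hat\mu_0+\sum_{t=1}^MQ_t(\hat\mu_t-\hat\mu_{t-1})\Big]da .
\]
When the doses are set to $a$, the weight $Q_1$ is a function of $S_1$, and $Q_t$ is a
function of $H_{t-1}$ for $t\ge2$. Hence $\E^a[Q_t(\mu_t-\mu_{t-1})]=0$ for all $t\ge1$.
Also $\E^a[Q_0\mu_0]=F(a)$. We subtract these identities, sum by parts, and use
$\hat\mu_M=\mu_M$:
\[
\E\hat\tau-\int wF=\int w(a)\sum_{t=0}^{M-1}\E^a\big[(Q_t-Q_{t+1})(\hat\mu_t-\mu_t)\big]da .
\]
We have $Q_0-Q_1=q-\hat q$, and $|Q_t-Q_{t+1}|\le C|\hat\pi_{t+1}-\pi_{t+1}|$ for
$t\ge1$. By Cauchy--Schwarz, the right side is at most $C\|w\|_1\Delta$ in absolute
value. Together with \eqref{eq:B}, this gives $|\E\hat\tau-\tau|\le Cb_n$.

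\paragraph{Variance.}
Clearly $|\psi_e|\le C\|w\|_1$. The $t$th term of $\psi_o$ is at most
$C\int|w(a^{(t)})|\,da_{t+1}\cdots da_M$ in absolute value. So
$|\psi_o|\le C\|w\|_\infty$. Jensen's inequality and $\pi_t\le1/\eta$ give
$\E_o\psi_o^2\le C\|w\|_2^2$. This proves the risk bound.

\paragraph{Normality.}
The conditions force $J\to\infty$. We first bound $\|w\|_2$ from below. The bias bound
\eqref{eq:B} applies to the function $F^{(J')}$ of Appendix~\ref{app:lower}. Take
$J'=J-C_1$ for a large integer constant $C_1$. By \eqref{eq:hard}, the bias is then at
most $F^{(J')}(0)/2$. Hence $\|w\|_2\|F^{(J')}\|_2\ge F^{(J')}(0)/2$, which gives
$\|w\|_2^2\ge cJ^{\nu-1}2^{dJ}$.

Given $(H_{M-1},T_M)$, the only random part of $\psi_o$ is
$\hat q\,w(T)\bar Y/(\hat\pi_2\cdots\hat\pi_M)$. Therefore
\[
V:=\Var_o(\psi_o)\ge c\,\E_o[\hat q(S_1)^2w(T)^2]\ge c\|w\|_2^2\ge cns_n^2 ,
\]
where we used that the density of $T$ given $S_1$ is at least $\eta^{M-1}$ on the cube.
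It follows that $\|\psi_o\|_\infty^2/(nV)\le C2^{dJ}/n\to0$. This gives the Lindeberg
condition for $\E_{o,n}\psi_o$, and it gives $\hat V/V\to_p1$ by Chebyshev's
inequality. The bias and the fluctuation of $\E_{e,n}\psi_e$ are
$O_p(b_n)=o_p(\sqrt{V/n})$.\qed

\section{Proofs of Theorems in Section~\ref{sec:ext}}

In the lower bounds below, $S_1$ and the experiment are as in
Appendix~\ref{app:lower}.

\subsection{Proof of Theorem~\ref{thm:long}}

\paragraph{Upper bounds.}
Put $\bar d=kp$, take $r=p\ell$, and let $\Lambda=\{j:|j|\le B\}$. Fix
$\epsilon\in(0,\beta/2)$. An admissible pair has $|u|\ge|j|/\bar d$. If also $|j|>B$,
then
\[
2^{-\beta|u|}\le2^{-\epsilon|u|}\,2^{-\epsilon|j|/\bar d}\,2^{-(\beta-2\epsilon)B/\bar d}.
\]
If $|j|\le B$, then $2^{|j|}\le2^{-\epsilon|j|}2^{(1+\epsilon)B}$. We sum these bounds
over all $u$ and $j$ in Lemma~\ref{lem:bv}, and use $m+N\le(k+1)M$. The error is at most
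\[
C^M\big(2^{-(\beta-2\epsilon)B/\bar d}+2^{(1+\epsilon)B/2}n^{-1/2}\big).
\]
Taking $B=\lfloor\frac{\bar d}{2\beta+\bar d}\log_2n\rfloor$ and $\epsilon$ small proves
the upper bound in (a).

For (b), fix an $\alpha$ and its constant $C\ge1$. Discarding the outcomes after period
$M'$ changes $\tau$ by at most $\gamma^{M'}/\eta$. Let
$M'=\lfloor\alpha\log n/\log(C/\gamma)\rfloor$. Then
\[
C^{M'}n^{-\alpha}\le\gamma^{M'}\le2n^{-\alpha(1-\gamma)/\log(2C)} .
\]
If $M'<2$, then $n$ is bounded and the zero estimator suffices.

\paragraph{Lower bounds.}
Use uniform doses. Each unit starts active. In period $t$, an active unit becomes
permanently inactive with probability $\kappa T_{t,1}$, where $\kappa=\min(1,L/2)$. This
satisfies Assumption~\ref{ass:smooth}. Let
$Y_{M'}=\theta yS_1\,1\{\text{active at the end of period }M'\}$ with $\theta=\pm1$,
and let all other outcomes be zero. Then $\tau=2\theta y$.

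The two laws of the data differ only if some unit is still active. This has probability
at most $n(1-\kappa/2)^{M'-1}$, which is at most $1/2$ when $M'\ge C\log n$. In that
case $\risk\ge y/2$. For (a), take $M'=M$ and $y=1$. For (b), take
$M'=\lceil C\log n\rceil$ and $y=(1-\gamma)\gamma^{M'-1}$, and use
$\log(1/\gamma)\le2(1-\gamma)$.

For (c), let $M'=1+\lceil\sqrt{\log n}\rceil$, $m'=k(M'-1)$ and $h=(2n)^{-1/m'}$. Fix a
smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Now let
a unit be active in period $M'$ with probability
\[
G(a)=\frac{\kappa'}{m'}\,h^\beta\prod_{i=1}^{m'}\chi(a_i/h).
\]
Derivatives of $G$ of order $i\le\ell+1$ are at most $C\kappa'h^{\beta-i}/m'$. So those
of order $\ell$ change by at most $C\kappa'h^{\beta-\ell}\min(1,\|a-a'\|_\infty/h)$
between $a$ and $a'$. Thus Assumption~\ref{ass:smooth} holds for a small $\kappa'$ that
does not depend on $n$.

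Define the outcomes as in (b). Some unit is active with probability at most
$nh^{m'}=1/2$. Hence
$\risk\ge(1-\gamma)\gamma^{M'-1}G(0)/2\ge\exp(-C_\gamma\sqrt{\log n})$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{One-period weights.}
We recall the duality argument of \citet{donoho}. On $L^2(\lambda)$, the function
$y\mapsto\sup\{f(0):f\in\mcF,\ \|f-y\|\le\epsilon\}$ is concave and takes values in
$[0,1]$ near the origin. So it has a supergradient $\kappa_\epsilon$ there. Evaluate the
supergradient inequality at $y=f-\epsilon\kappa_\epsilon/\|\kappa_\epsilon\|$, or at
$y=f$ if $\kappa_\epsilon=0$. By the symmetry of $\mcF$,
\[
|f(0)-\langle\kappa_\epsilon,f\rangle|+\epsilon\|\kappa_\epsilon\|\le\omega(\epsilon)
\qquad\text{for all }f\in\mcF .
\]
Redefine $K_j=\kappa_{2^{-j}}$, and form the differences $\delta_j$ as before. Allowing
constants to depend on $\omega$ and $\rho$, we get $\|\delta_j\|\le C2^{(1-\rho)j}$ and
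$\sup_{f\in\mcF}|\langle\delta_j,f\rangle|\le C2^{-\rho j}$.

\paragraph{Upper bound.}
The signed kernels $D_{t,j}=\int\delta_j(a)P_t(\cdot\mid x_{<t};a)\,\lambda(da)$ have
total variation norm at most $C2^{-\rho j}$. Their sum over $j$ is
$P_t(\cdot\mid x_{<t};0)$. For $j\in\N^{M-1}$ put
$\delta_j(a)=\prod_t\delta_{j_t}(a_t)$. Each $a_t$ enters a single mechanism, so
Fubini's theorem gives
\[
F(0)=\sum_j\int\delta_jF\,d\lambda^{M-1},\qquad
\Big|\int\delta_jF\,d\lambda^{M-1}\Big|\le C2^{-\rho|j|}.
\]
Use $\hat\tau_\Lambda$ with $1/\pi_t$ replaced by the density of $\lambda$ with respect
to the conditional law of $T_t$. This density is at most $1/\eta$. The estimator has
mean $\int w_\Lambda F\,d\lambda^{M-1}$ and standard deviation at most
$C\|w_\Lambda\|_{L^2(\lambda^{M-1})}/\sqrt n$.

Let $2^J\asymp\sqrt n$. If $\rho<1$, take $\Lambda=\{j:|j|\le J\}$. The bias is at most
$CJ^{M-2}2^{-\rho J}$, and the triangle inequality gives
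$\|w_\Lambda\|\le CJ^{M-2}2^{(1-\rho)J}$. If $\rho=1$, take
$\Lambda=\{0,\ldots,J\}^{M-1}$. Then $w_\Lambda=\prod_tK_J(a_t)$ has bounded norm, and
the bias is at most $C2^{-J}$. Both upper bounds follow.

\paragraph{Lower bound.}
Draw all treatments independently from $\lambda$. Take $f\in\mcF$ with
$\|f\|\le n^{-1/2}$, and let $\bar Y$ be a random sign with mean $\theta S_1f(T_M)$,
where $\theta\in\{0,1\}$. For any test function of $\bar Y$ bounded by one, the
conditional mean has the form $c_1+c_2f$ with $|c_1|+|c_2|\le1$. It therefore lies in
$\mcF$. The Kullback--Leibler divergence of the data under $\theta=1$ from their law
under $\theta=0$ is at most $n\|f\|^2\le1$, so the total variation distance is below
$3/4$. The targets differ by $2|f(0)|$. Le Cam's bound gives
$\risk\ge\omega(n^{-1/2})/4$.\qed

\end{document}
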